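\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}

\title{An Auto-conditioned Accelerated Gradient Method for Multiobjective Optimization with Optimal Nonconvex Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop an auto-conditioned accelerated gradient method (AC-AGM) for smooth multiobjective optimization. It uses only function values and gradients, needs no problem constants, and increases no objective from one iterate to the next. For nonconvex objectives, the Pareto criticality measure after $T$ evaluations is $O(T^{-1/2})$ when the gradients are Lipschitz, $O(T^{-4/7})$ when the Hessians are also Lipschitz, and $O(T^{-3/5})$ when the third derivatives are Lipschitz. All intermediate H\"older classes are covered by the same method. The three exponents are optimal among dimension-free bounds for deterministic first-order methods, for every number $m$ of objectives. The leading term of the complexity bound does not depend on $m$, except for a factor $(1+\ln m)^{1/6}$ in the last case. For convex objectives, both the criticality measure and the merit function are $O(T^{-2})$. These results improve the rates $O(T^{-1/2})$ and $O(T^{-1})$ recently obtained by Jiang for auto-conditioned steepest descent.
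\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{min}
\min_{x\in\R^n} f(x):=\bigl(f_1(x),\ldots,f_m(x)\bigr)^T,
\end{equation}
in which the objectives have Lipschitz gradients and may be nonconvex. Let $v(x)$ be the multiobjective steepest descent direction. Given an initial point $x^0$ and $\varepsilon>0$, we count the evaluations of $f$ and its Jacobian needed to find $x$ with
\begin{equation}\label{goal}
\|v(x)\|\le\varepsilon\qquad\text{and}\qquad f_i(x)\le f_i(x^0),\quad i=1,\ldots,m.
\end{equation}
The second requirement is the characteristic guarantee of descent methods. It is also what couples the objectives: without it, one could ignore all of them except $f_1$.

The steepest descent method of \citet{fliege2000} and its proximal extension achieve \eqref{goal} in $O(\varepsilon^{-2})$ iterations \citep{fliege2019,tanabe2023rates}; see \citet{miyazaki2026} for a recent parameter-free version. Better nonconvex bounds are available if higher derivatives are evaluated \citep{calderon2022}. For convex objectives, \citet{tanabe2023acc} accelerated the rate of the merit function from $O(1/k)$ to $O(1/k^2)$.

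Building on \citet{lan2024} and \citet{yagishita2025}, \citet{jiang2026} introduced the linesearch-free methods AC-SDM and AC-NGDM, which take their stepsizes from observed curvature. Their rates are $O((k-N_1)^{-1/2})$ in the nonconvex case and $O((k-N_1)^{-1})$ in the convex case. Here $N_1$ is an index after which the curvature is never seriously underestimated, and neither $N_1$ nor $f(x^{N_1})$ is bounded in that analysis. Additional smoothness does not improve the worst case of these methods (Remark~\ref{rem:slow}).

For a single objective, additional smoothness does help first-order methods. \citet{carmon2017} obtained the bounds $\varepsilon^{-7/4}$ for Lipschitz Hessians and $\varepsilon^{-5/3}$ for Lipschitz third derivatives, each with a logarithmic factor. \citet{li2023} removed the logarithm from the first bound, \citet{marumo2025} treated H\"older Hessians without knowledge of any constants, and \citet{xiong2026} gave a parameter-free version of the second bound. \citet{zhou2026} proved that both exponents are sharp. Applying these methods to a fixed weighted sum gives no control of the individual objectives.

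One may instead read the second part of \eqref{goal} as a system of nonconvex constraints. In general, constraints can restore the $\varepsilon^{-2}$ barrier \citep{barrier2026}. On the positive side, the LUR framework \citep{lur2026} transfers unconstrained rates to inequality-constrained problems, and one of its local solvers is the $\varepsilon^{-7/4}$ method of \citet{li2023}. This is the closest work that we know, and we do not claim the exponent $7/4$ by itself as new. To our knowledge, no dimension-free first-order bound with a smaller exponent was available for \eqref{goal} with $m\ge2$ nonconvex objectives.

Our contributions are the following. All three concern one algorithm, whose only inputs are $x^0$ and an arbitrary guess $L_0>0$ for the Lipschitz constant $L$ of the gradients. We write $\bar L=\max\{L_0,L\}$, and $U$ is the value of the merit function at $x^0$.
\begin{itemize}
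\item The main result, Theorem~\ref{thm:main}(b), concerns objectives of smoothness order $2+\nu$ with constant $H$, where $\nu\in[0,2]$. Up to terms of lower order, AC-AGM achieves \eqref{goal} with
\[
O\Bigl(U\bar L^{1/2}H^{\frac1{2+2\nu}}\varepsilon^{-\frac{4+3\nu}{2+2\nu}}+(1+\ln m)^{1/6}(\bar LU)^{5/6}\varepsilon^{-5/3}\Bigr)
\]
evaluations. For $\nu=2$ this is the optimal order $\varepsilon^{-5/3}$, with no factor $\log(1/\varepsilon)$. For $\nu<2$ the leading term is the same as for one objective.
\item With Lipschitz gradients alone, the leading term is $\sqrt{\bar L\ell}\,U\varepsilon^{-2}$, where $\ell\le L$ bounds the negative curvature (Theorem~\ref{thm:main}(a)). No trajectory-dependent quantity appears.
\item For convex objectives, the criticality measure and the merit function at the latest iterate are $O(T^{-2})$ after $T$ evaluations (Theorem~\ref{thm:convex}). Thus the order of \citet{tanabe2023acc} is retained, although the method is not told that the problem is convex.
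\end{itemize}

The main idea is to treat the common decrease achieved so far as a budget within which the objectives may be traded against each other. The budget sets the temperature of a log-sum-exp potential. We freeze the weights of this potential during each accelerated run and replace its curvature by an explicit quadratic, so that the large derivatives of the potential do not enter the stepsize.

Section~2 fixes the notation. Section~3 analyzes one accelerated run. Section~4 presents AC-AGM and proves its convergence and rates. Section~5 concludes.

\section{Preliminaries}
\subsection{Notations and definitions}

Let $[m]=\{1,\ldots,m\}$, let $\Delta_m$ be the unit simplex of $\R^m$, and put $\kappa=1+\ln m$. Vector inequalities are componentwise. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_Q^2=\langle Qx,x\rangle$ for a positive semidefinite matrix $Q$. One \emph{evaluation} at $x$ returns $f(x)$ and the Jacobian $Jf(x)$. The letter $C$ denotes absolute constants, which may differ between occurrences.

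Throughout, every $\nabla f_i$ is $L$-Lipschitz on $\R^n$ with $L>0$, and $\ell\in[0,L]$ is a number such that
\begin{equation}\label{curv}
-\frac\ell2\|y-x\|^2\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\frac L2\|y-x\|^2
\end{equation}
for all $x,y\in\R^n$ and $i\in[m]$. One can always take $\ell=L$, and one can take $\ell=0$ for convex objectives.

\begin{definition}
Let $\nu\in[0,2]$ and $H>0$. We call $f$ \emph{$(\nu,H)$-regular} if, for every function $\varphi(t)=f_i(x+te)$ with $i\in[m]$, $x\in\R^n$, $\|e\|=1$, and for every $\eta>0$, there is an affine function $a$ such that $|\varphi''(t)-a(t)|\le H\eta^\nu$ for almost all $t\in[-\eta,\eta]$.
\end{definition}

The choice $a=0$ shows that $f$ is always $(0,L)$-regular. For $\nu\in(0,1]$, the condition holds if the Hessians are $\nu$-H\"older with constant $H$: take $a=\varphi''(0)$. For $\nu\in(1,2]$, it holds if the third derivatives are $(\nu-1)$-H\"older with constant $H$: take $a(t)=\varphi''(0)+t\varphi'''(0)$.

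\subsection{The steepest descent direction and the merit function}

The direction $v(x)$ is the negative of the shortest vector in the convex hull of the gradients $\nabla f_i(x)$. Hence
\begin{equation}\label{v}
\|v(x)\|=\min_{\lambda\in\Delta_m}\|Jf(x)^T\lambda\|,\qquad \langle\nabla f_i(x),v(x)\rangle\le-\|v(x)\|^2,\quad i\in[m].
\end{equation}
The map $v$ is continuous and vanishes exactly at the Pareto critical points \citep[Lemma~1]{fliege2000}. The merit function
\[
u_0(x)=\sup_{y\in\R^n}\min_{i\in[m]}\{f_i(x)-f_i(y)\}
\]
is nonnegative and vanishes exactly at the weak Pareto solutions \citep[Theorem~3.1]{tanabe2024}. Clearly $f(x)\le f(x')$ implies $u_0(x)\le u_0(x')$. We set
\[
\Omega_0=\{x:f(x)\le f(x^0)\},\qquad U=u_0(x^0),\qquad G=\sup_{x\in\Omega_0}\max_{i\in[m]}\|\nabla f_i(x)\|.
\]

\begin{assumption}\label{ass}
$U<\infty$.
\end{assumption}

This holds as soon as one objective is bounded below. If $\Omega_0$ is bounded, then both $U$ and $G$ are finite.

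\begin{lemma}\label{lem:merit}
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|v(x)\|^2\le2Lu_0(x)$ for all $x$.
\item If all $f_i$ are convex and $\Omega_0$ has diameter at most $\Theta$, then $u_0(x)\le\Theta\|v(x)\|$ for all $x\in\Omega_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{curv} and \eqref{v}, $f_i(x+v(x)/L)\le f_i(x)-\|v(x)\|^2/(2L)$ for all $i$, which gives (a). For (b), only points $y$ with $f(y)\le f(x)$ matter in the supremum, and they lie in $\Omega_0$. Write $v(x)=-Jf(x)^T\lambda$ with $\lambda\in\Delta_m$. For such $y$,
\[
\min_i\{f_i(x)-f_i(y)\}\le\langle\lambda,f(x)-f(y)\rangle\le\langle v(x),y-x\rangle\le\Theta\|v(x)\|.\qedhere
\]
\end{proof}

\section{Auto-conditioned accelerated epoch for multiobjective optimization}

An \emph{epoch} is a short accelerated run in a ball. It follows the principle ``convex until proven guilty'' of \citet{carmon2017}: proceed as if a regularized function were convex, and use any observed violation of convexity to descend. The momentum is a variant of FISTA-G \citep{lee2021}, which extends the method OGM-G of \citet{kim2021}.

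The data of an epoch are a center $z$, a tolerance $\delta>0$, a radius $r>0$, a curvature estimate $\gamma>0$, a positive semidefinite matrix $Q$, and a set $\Lambda$ that is either $\Delta_m$ or a single point of $\Delta_m$. Put
\[
\sigma=\frac{\delta}{4r},\qquad N=\bigl\lceil18\sqrt{\gamma/\sigma}\,\bigr\rceil=\bigl\lceil36\sqrt{\gamma r/\delta}\,\bigr\rceil,\qquad B=Q+(\sigma+2\gamma)I,
\]
so that $\sigma r^2/2=\delta r/8$. Define
\begin{align*}
F(x)&=\max_{\lambda\in\Lambda}\langle\lambda,f(x)-f(z)\rangle+\tfrac12\|x-z\|_Q^2,\qquad \Psi(x)=F(x)+\tfrac\sigma2\|x-z\|^2,\\
M_y(x)&=\max_{\lambda\in\Lambda}\langle\lambda,f(y)-f(z)+Jf(y)(x-y)\rangle+\tfrac12\|x-z\|_{Q+\sigma I}^2+\gamma\|x-y\|^2.
\end{align*}
We call a pair $(y,u)$ a \emph{witness} if
\begin{equation}\label{witness}
M_y(u)>\Psi(u)+\tfrac12\|u-y\|_B^2.
\end{equation}
This forces $u\ne y$. For a witness, $\operatorname{probe}(y,u)$ denotes a minimizer of $F$ over the two points $y\pm5r(u-y)/\|u-y\|$. The momentum coefficients are computed backwards:
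\begin{equation}\label{beta}
t_{N-1}=1,\qquad t_{k-1}=\sqrt{t_k^2+t_k+1},\qquad \beta_k=\frac{t_k}{t_{k-1}+1}\in(0,1),\qquad k=N-1,\ldots,0.
\end{equation}

\begin{algorithm}[H]
\caption{Auto-conditioned accelerated epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\Require $z,\delta,r,\gamma,\Lambda,Q$.
\State $x_{-1}=x_0=z$.
\For{$k=0,\ldots,N-1$}
\State $y_k=x_k+\beta_k(x_k-x_{k-1})$. If $(y_k,x_k)$ is a witness, \Return $\operatorname{probe}(y_k,x_k)$.
\State $\hat x_{k+1}=\argmin_x M_{y_k}(x)$.
\State $x_{k+1}=x_k+s(\hat x_{k+1}-x_k)$, with the largest $s\in[0,1]$ such that $\|x_{k+1}-z\|\le r$.
\State Put $d=x_{k+1}-y_k$. Set $L^k=0$ if $d=0$, and otherwise
\[
L^k=\max_{i\in[m]}\max\left\{\frac{2\bigl(f_i(x_{k+1})-f_i(y_k)-\langle\nabla f_i(y_k),d\rangle\bigr)}{\|d\|^2},\ \frac{\|\nabla f_i(x_{k+1})-\nabla f_i(y_k)\|}{\|d\|}\right\}.
\]
\State If $L^k>2\gamma$, \textbf{interrupt} and report $L^k$.
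\State If $F(x_{k+1})\le-\delta r/8$, \Return $x_{k+1}$.\label{line:decrease}
\EndFor
\State If $(y_k,x_N)$ is a witness for some $0\le k<N$, \Return $\operatorname{probe}(y_k,x_N)$.
\State \Return $x_N$.\label{line:last}
\end{algorithmic}
\end{algorithm}

We shall use $\Lambda=\Delta_m$ only with $Q=0$. Minimizing $M_y$ is then dual to a quadratic program over $\Delta_m$, as in the steepest descent method. If $\Lambda$ is a single point, it amounts to solving a linear system with the fixed matrix $B$. Note that $L^k\le L$ always holds.

The first lemma is an estimate of FISTA-G type. We prove it because we need it from finitely many inequalities, without convexity.

\begin{lemma}\label{lem:momentum}
Let $x_{-1}=x_0$ and $y_k=x_k+\beta_k(x_k-x_{k-1})$, with $\beta_k$ as in \eqref{beta}. Suppose that
\begin{equation}\label{three}
\Psi(x_{k+1})+\tfrac12\|u-x_{k+1}\|_B^2\le\Psi(u)+\tfrac12\|u-y_k\|_B^2
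\end{equation}
for $0\le k<N$ and $u\in\{x_k,x_N\}$. Then
\[
\|x_N-y_{N-1}\|_B^2\le\frac{80\,(\Psi(x_0)-\Psi(x_N))}{N^2}.
\]
\end{lemma}
\begin{proof}
All norms and inner products in this proof are those induced by $B$. Let $s_k=x_k-x_{k-1}$, $e_k=x_k-x_N$ and $D_k=\Psi(x_k)-\Psi(x_N)$. Since $e_k=e_{k+1}-s_{k+1}$, the two cases of \eqref{three} read
\begin{align}
D_{k+1}+\tfrac12\|s_{k+1}\|^2&\le D_k+\tfrac12\beta_k^2\|s_k\|^2,\label{ia}\\
D_{k+1}+\langle s_{k+1},e_{k+1}\rangle-\tfrac12\|s_{k+1}\|^2&\le\beta_k\langle s_k,e_k\rangle+\tfrac12\beta_k^2\|s_k\|^2.\label{ib}
\end{align}
For $0\le k<N$ define
\[
E_k=D_k+\frac{\beta_k}{t_k}\langle s_k,e_k\rangle+\frac12\Bigl(1+\frac1{t_k}\Bigr)\beta_k^2\|s_k\|^2.
\]
For $k\le N-2$, the recursion \eqref{beta} gives
\[
\frac{\beta_{k+1}}{t_{k+1}}=\frac1{t_k+1},\qquad \Bigl(1+\frac1{t_{k+1}}\Bigr)\beta_{k+1}^2=\frac{t_k^2-1}{(t_k+1)^2}=\frac{t_k-1}{t_k+1}.
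\]
Adding $1/t_k$ times \eqref{ib} to \eqref{ia} therefore yields exactly $(1+1/t_k)E_{k+1}\le E_k$.

We have $E_0=D_0$. At the other end, put $g=\beta_{N-1}s_{N-1}$. Using $t_{N-1}=1$, $e_{N-1}=-s_N$, and \eqref{ia} with $D_N=0$, we get
\[
E_{N-1}=D_{N-1}-\langle g,s_N\rangle+\|g\|^2\ge\tfrac12\|s_N-g\|^2=\tfrac12\|x_N-y_{N-1}\|^2.
\]
It remains to bound the product of the factors $1+1/t_k$. As $t_k\ge1$, we have $t_k+\frac12\le t_{k-1}\le t_k+\frac34$. Hence $h(t)=t(t+4)$ satisfies $h(t_{k-1})\le t_k^2+5t_k+4=(1+1/t_k)h(t_k)$, and $t_{-1}\ge N/2$. Consequently
\[
\prod_{k=0}^{N-2}\Bigl(1+\frac1{t_k}\Bigr)=\frac12\prod_{k=0}^{N-1}\Bigl(1+\frac1{t_k}\Bigr)\ge\frac{h(t_{-1})}{2h(1)}\ge\frac{N^2}{40},
\]
and the claim follows.
\end{proof}

The next lemma justifies the probe. The idea of cancelling the cubic term along a direction of negative curvature is due to \citet{carmon2017}. In the form below it needs only two trial points.

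\begin{lemma}\label{lem:probe}
Let $0<\tau<\eta$ and let $\varphi:\R\to\R$ have a Lipschitz derivative. Suppose that $|\varphi''-a|\le\omega$ almost everywhere on $[-\eta,\eta]$ for an affine function $a$. Then
\[
\min\{\varphi(\eta),\varphi(-\eta)\}\le\varphi(\tau)+(\eta^2-\tau^2)\left(\frac{\varphi(\tau)-\varphi(0)-\tau\varphi'(0)}{\tau^2}+\omega\right).
\]
\end{lemma}
\begin{proof}
Consider the linear functionals
\[
\mathcal A\varphi=\frac{\frac{\eta+\tau}{2\eta}\varphi(\eta)+\frac{\eta-\tau}{2\eta}\varphi(-\eta)-\varphi(\tau)}{\eta^2-\tau^2},\qquad
\mathcal B\varphi=\frac{\varphi(\tau)-\varphi(0)-\tau\varphi'(0)}{\tau^2}.
\]
Both take the values $0,0,1,\tau$ on $1,t,t^2,t^3$, and both are nonnegative on functions that are convex on $[-\eta,\eta]$. Write $\varphi=P+R$, where $P$ is a polynomial with $P''=a$. Then $\mathcal AP=\mathcal BP$. The functions $\frac\omega2t^2\pm R$ are convex on $[-\eta,\eta]$, so $|\mathcal AR|\le\omega/2$ and $|\mathcal BR|\le\omega/2$. Thus $\mathcal A\varphi\le\mathcal B\varphi+\omega$. Finally, the smaller of $\varphi(\pm\eta)$ is at most the convex combination appearing in $\mathcal A\varphi$.
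\end{proof}

Together, the two lemmas give the sufficient decrease property of an epoch.

\begin{lemma}\label{lem:epoch}
Algorithm~\ref{alg:epoch} uses at most $2N+2$ evaluations. If it is not interrupted, its output $w$ satisfies $\|w-z\|\le8r$. Suppose in addition that one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $4\ell r\le\delta$;
\item $\Lambda$ is a single point, $f$ is $(\nu,H)$-regular, and $400Hr^{1+\nu}\le\delta$.
\end{enumerate}
Then either $F(w)\le-\delta r/8$, or
\begin{equation}\label{stat}
F(w)\le0,\qquad\|w-z\|\le r,\qquad\|Jf(w)^T\lambda+Q(w-z)\|\le\delta/2\quad\text{for some }\lambda\in\Lambda.
\end{equation}
\end{lemma}
\begin{proof}
Evaluations are made at the points $y_k$ and $x_{k+1}$ and at no more than two probe points. Since $\|x_k-z\|\le r$ and hence $\|y_k-z\|\le3r$, we have $\|w-z\|\le8r$.

We claim that, whenever $k$ iterations have been completed without stopping,
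\begin{equation}\label{energy}
\Psi(x_k)+\tfrac12\|x_k-x_{k-1}\|_B^2\le0.
\end{equation}
This is clear for $k=0$. Assume it for $k$, and suppose that $(y_k,x_k)$ is not a witness and $L^k\le2\gamma$. Then
\[
M_{y_k}(x_k)\le\Psi(x_k)+\tfrac12\beta_k^2\|x_k-x_{k-1}\|_B^2\le0.
\]
By convexity, $M_{y_k}\le0$ on the segment from $x_k$ to $\hat x_{k+1}$. The bound $L^k\le2\gamma$ then gives $\Psi(x_{k+1})\le M_{y_k}(x_{k+1})\le0$. If $x_{k+1}\ne\hat x_{k+1}$, then $\|x_{k+1}-z\|=r$, so $F(x_{k+1})\le-\sigma r^2/2$ and the epoch returns in line~\ref{line:decrease}. In a completed iteration, $x_{k+1}$ therefore minimizes $M_{y_k}$. As $M_{y_k}-\frac12\|\cdot\|_B^2$ is convex, it follows that
\begin{equation}\label{model}
\Psi(x_{k+1})+\tfrac12\|u-x_{k+1}\|_B^2\le M_{y_k}(u)\qquad\text{for all }u\in\R^n.
\end{equation}
Taking $u=x_k$ proves \eqref{energy} for $k+1$.

If the epoch returns in line~\ref{line:decrease}, there is nothing more to prove. Suppose next that $w=\operatorname{probe}(y,u)$. Inequality \eqref{witness} is equivalent to
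\[
\max_{\lambda\in\Lambda}\langle\lambda,f(y)-f(z)+Jf(y)(u-y)\rangle>\max_{\lambda\in\Lambda}\langle\lambda,f(u)-f(z)\rangle+\tfrac12\|u-y\|^2_{Q+\sigma I}.
\]
Under (i) we have $\sigma\ge\ell$, and this contradicts \eqref{curv}. So (ii) holds, and the inequality becomes
\[
F(u)-F(y)-\langle\nabla F(y),u-y\rangle<-\tfrac\sigma2\|u-y\|^2.
\]
Apply Lemma~\ref{lem:probe} with $\tau=\|u-y\|\le4r$, $\eta=5r$ and $\varphi(t)=F(y+t(u-y)/\tau)$. Since $F$ is a convex combination of the $f_i$ plus a quadratic, we may take $\omega=H(5r)^\nu\le25Hr^\nu\le\sigma/4$. Moreover $F(u)\le\Psi(u)\le0$ by \eqref{energy}. Hence $F(w)\le-9r^2\sigma/4\le-\delta r/8$.

Finally, suppose that the epoch returns $w=x_N$ in line~\ref{line:last}. Then $-\sigma r^2/2<F(w)\le\Psi(w)\le0$ and $\|w-z\|\le r$. None of the pairs $(y_k,x_k)$ and $(y_k,x_N)$ is a witness, so \eqref{model} implies \eqref{three}. With $y=y_{N-1}$, Lemma~\ref{lem:momentum} gives
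\[
2\gamma\|w-y\|^2\le\frac{40\sigma r^2}{N^2}\le\frac{40\sigma^2r^2}{324\gamma},
\]
and thus $4\gamma\|w-y\|\le\sigma r$. Because $w$ minimizes $M_y$, there is $\lambda\in\Lambda$ with
\[
Jf(y)^T\lambda+(Q+\sigma I)(w-z)+2\gamma(w-y)=0.
\]
The bound $L^{N-1}\le2\gamma$ gives $\|Jf(w)^T\lambda-Jf(y)^T\lambda\|\le2\gamma\|w-y\|$. Therefore
\[
\|Jf(w)^T\lambda+Q(w-z)\|\le\sigma r+4\gamma\|w-y\|\le2\sigma r=\delta/2.\qedhere
\]
\end{proof}

\section{Auto-conditioned accelerated gradient method for multiobjective optimization}

Lemma~\ref{lem:epoch} benefits from higher smoothness only when the weights are fixed, and an epoch with fixed weights may increase some objectives. We control these increases by a potential. For a reference point $\bar x$ and $\mu>0$, let
\[
\Phi_\mu(x)=\mu\ln\Bigl(\frac1m\sum_{i=1}^m e^{(f_i(x)-f_i(\bar x))/\mu}\Bigr),\qquad \Phi_0(x)=\max_{i\in[m]}\{f_i(x)-f_i(\bar x)\}.
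\]
This is the usual entropic smoothing of the maximum \citep{nesterov2005}. Its use with a growing temperature $\mu$ is familiar from prediction with exponential weights \citep{cesa2006}. The power mean inequality, and comparison of the sum with its largest term, give
\begin{equation}\label{soft}
\Phi_{\mu'}\le\Phi_\mu\quad(0\le\mu\le\mu'),\qquad\Phi_0\le\Phi_\mu+\mu\ln m.
\end{equation}
For a center $z$ and $\mu>0$, define
\begin{equation}\label{pQ}
p_i=\frac{e^{(f_i(z)-f_i(\bar x))/\mu}}{\sum_{i'=1}^m e^{(f_{i'}(z)-f_{i'}(\bar x))/\mu}},\qquad Q_p=\frac8\mu\sum_{i=1}^mp_i\nabla f_i(z)\nabla f_i(z)^T.
\end{equation}

\begin{algorithm}[H]
\caption{Auto-conditioned accelerated gradient method (AC-AGM)}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$ and $L_0>0$.
\State $\gamma=L_0$.
\For{$j=1,2,\ldots$}
\State $\bar x=x^{j-1}$, $\delta=\|v(\bar x)\|/2$. If $\delta=0$, \Return $\bar x$.
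\State $z=\bar x$, $S=0$, $r=r_0=\delta/(8\gamma)$.\label{line:start}
\Loop
\State $\mu=S/(2\kappa)$. Run Algorithm~\ref{alg:epoch} with $(\Lambda,Q)=(\Delta_m,0)$.
\State If $\mu>0$, run it also with $(\Lambda,Q)=(\{p\},Q_p)$ from \eqref{pQ}.
\If{an epoch is interrupted and reports $L^k$}
\State $\gamma\gets L^k$; go to line~\ref{line:start}.
\ElsIf{an output $w$ has $f(w)\le f(\bar x)$ and $\|v(w)\|\le\delta$}\label{line:stop}
\State $x^j=w$; proceed to the next $j$.
\ElsIf{an output $w$ has $\Phi_\mu(w)\le\Phi_\mu(z)-\delta r/16$}\label{line:success}
\State $z\gets w$; $S\gets S+\delta r/16$; $r\gets2r$. \Comment{successful round}
\ElsIf{$r>r_0$}
\State $r\gets r/2$. \Comment{null round}
\Else
\State $\gamma\gets2\gamma$; go to line~\ref{line:start}. \Comment{null round}
\EndIf
\EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{round} is one pass through the inner loop. An \emph{attempt} begins at line~\ref{line:start} and ends when $x^j$ is found or $\gamma$ is increased. During an attempt, $\bar x$, $\delta$ and $\gamma$ are fixed, and $r/r_0\in\{1,2,4,\ldots\}$. No line search is performed inside an epoch. In contrast to AC-SDM, however, whole rounds and attempts may be discarded; their evaluations are included in all bounds below.

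By line~\ref{line:stop}, the iterates satisfy
\begin{equation}\label{mono}
f(x^j)\le f(x^{j-1}),\qquad\|v(x^j)\|\le\tfrac12\|v(x^{j-1})\|.
\end{equation}
In particular, $\bar x\in\Omega_0$ and $u_0(\bar x)\le U$. We first show that $S$ measures a decrease shared by all objectives.

\begin{lemma}\label{lem:budget}
At the beginning of every round,
\[
f_i(z)\le f_i(\bar x)-S/2-\mu,\qquad i\in[m].
\]
Consequently $z\in\Omega_0$ and $S\le2u_0(\bar x)$.
\end{lemma}
\begin{proof}
The inequality $\Phi_\mu(z)\le-S$ holds at the start of an attempt. It is preserved by a successful round, because of line~\ref{line:success} and because increasing $\mu$ cannot increase $\Phi_\mu$. A null round changes none of $z$, $S$ and $\mu$ within the attempt. By \eqref{soft}, $\Phi_0(z)\le-S+\mu(\kappa-1)=-S/2-\mu$.
\end{proof}

The following lemma is the central step. It shows how the admissible radius grows with the budget.

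\begin{lemma}\label{lem:null}
A round is not null if $4\ell r\le\delta$. If $f$ is $(\nu,H)$-regular and $G<\infty$, it is also not null if
\begin{equation}\label{safe}
400Hr^{1+\nu}\le\delta,\qquad32Gr\le\mu,\qquad2^{15}L^2r^3\le\delta\mu.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that no epoch is interrupted. We show that some output passes the test in line~\ref{line:stop} or line~\ref{line:success}.

Let $4\ell r\le\delta$, and apply Lemma~\ref{lem:epoch} to the output $w$ of the epoch with $(\Delta_m,0)$. If $F(w)\le-\delta r/8$, then every objective decreases by at least $\delta r/8$ from $z$ to $w$, and so does $\Phi_\mu$. Otherwise \eqref{stat} gives $f(w)\le f(z)\le f(\bar x)$ and $\|v(w)\|\le\delta/2$.

Now assume \eqref{safe}. Then $\mu>0$. Let $w$ be the output of the epoch with $(\{p\},Q_p)$, and put
\[
d_i=f_i(w)-f_i(z),\qquad a_i=\langle\nabla f_i(z),w-z\rangle,\qquad q=\|w-z\|_{Q_p}^2=\frac8\mu\sum_ip_ia_i^2.
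\]
Thus $F(w)=\sum_ip_id_i+q/2$. Since $z\in\Omega_0$ and $\|w-z\|\le8r$,
\[
|a_i|\le8Gr\le\mu/4,\qquad|d_i-a_i|\le32Lr^2.
\]
Multiplying the last two inequalities in \eqref{safe} and using $G\ge\|v(\bar x)\|\ge\delta$, we find $Lr^2\le2^{-10}\mu$. Hence $|d_i|\le\mu$, and Lemma~\ref{lem:budget} gives $f(w)\le f(\bar x)$.

Using $e^t\le1+t+t^2$ for $|t|\le1$, $\ln(1+t)\le t$, and $d_i^2\le2a_i^2+2(d_i-a_i)^2$, we obtain
\begin{align*}
\Phi_\mu(w)-\Phi_\mu(z)&=\mu\ln\sum_ip_ie^{d_i/\mu}\le\sum_ip_id_i+\frac1\mu\sum_ip_id_i^2\\
&\le\sum_ip_id_i+\frac q4+\frac{2^{11}L^2r^4}{\mu}\le F(w)-\frac q4+\frac{\delta r}{16}.
\end{align*}
If $F(w)-q/4\le-\delta r/8$, then $w$ passes the test in line~\ref{line:success}.

Suppose instead that $F(w)-q/4>-\delta r/8$. Then $F(w)>-\delta r/8$, so Lemma~\ref{lem:epoch} yields \eqref{stat} with $\lambda=p$. In particular $F(w)\le0$, and therefore $q<\delta r/2$. Set $c_i=8a_i/\mu$. Since now $\|w-z\|\le r$,
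\[
|c_i|\le\frac{8Gr}\mu\le\frac14,\qquad\sum_ip_ic_i^2=\frac{8q}\mu\le\frac{4\delta r}\mu,\qquad Q_p(w-z)=\sum_ip_ic_i\nabla f_i(z).
\]
The gradient of the quadratic term can thus be absorbed into the weights:
\[
\sum_ip_i(1+c_i)\nabla f_i(w)=Jf(w)^Tp+Q_p(w-z)+\sum_ip_ic_i\bigl(\nabla f_i(w)-\nabla f_i(z)\bigr).
\]
By the Cauchy--Schwarz inequality and \eqref{safe}, the last sum has norm at most $Lr\sqrt{4\delta r/\mu}\le\delta/4$. By \eqref{stat}, the left side therefore has norm at most $3\delta/4$. The weights $p_i(1+c_i)$ are nonnegative and their sum is at least $3/4$. Normalizing them in \eqref{v} gives $\|v(w)\|\le\delta$, so $w$ passes the test in line~\ref{line:stop}.
\end{proof}

\subsection{Global convergence}

\begin{lemma}\label{lem:count}
Suppose that Assumption~\ref{ass} holds, and fix an attempt. Let $\rho:[0,\infty)\to[0,\infty]$ be nondecreasing and positive on $(0,\infty)$, with $\rho(2s)\le2\rho(s)$. If no round with $r\le\rho(S)$ is null, then the number of evaluations in the attempt is at most
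\[
C\left(1+\frac{\sqrt{\gamma u_0(\bar x)}}\delta+\frac{\sqrt\gamma}{\delta^{3/2}}\int_0^{2u_0(\bar x)}\frac{ds}{\sqrt{\rho(s)}}\right).
\]
\end{lemma}
\begin{proof}
Since $\gamma r/\delta\ge1/8$, a round uses at most $4N+4\le C\sqrt{\gamma r/\delta}$ evaluations. So we need to bound the sum of $\sqrt r$ over the rounds.

The function $\tilde\rho(s)=\min\{\rho(s),16s/\delta\}$ is nondecreasing and satisfies $\tilde\rho(2s)\le2\tilde\rho(s)$. We claim that $\tilde\rho(S)\le2r$ at the beginning of every round. This holds initially, as $S=0$. In a null round $r>\rho(S)$, so the claim survives the halving of $r$. In a successful round, let $S'=S+\delta r/16$. If $\delta r/16\ge S$, then $\tilde\rho(S')\le16S'/\delta\le2r$. Otherwise $S'\le2S$, and $\tilde\rho(S')\le2\tilde\rho(S)\le4r$. In both cases $\tilde\rho(S')\le4r$, which proves the claim because $r$ is doubled.

The last inequality also shows that, in a successful round,
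\[
\sqrt r=\frac{16(S'-S)}{\delta\sqrt r}\le\frac{32(S'-S)}{\delta\sqrt{\tilde\rho(S')}}\le\frac{32}\delta\int_S^{S'}\frac{ds}{\sqrt{\tilde\rho(s)}}.
\]
Fix any round of the attempt, with radius $r_*$. Let $\Sigma_+$ and $\Sigma_-$ be the sums of $\sqrt r$ over the successful and the null rounds that precede it. By Lemma~\ref{lem:budget},
\[
\Sigma_+\le\frac{32}\delta\int_0^{2u_0(\bar x)}\left(\frac1{\sqrt{\rho(s)}}+\sqrt{\frac\delta{16s}}\right)ds.
\]
Summing the changes of $\sqrt r$ gives
\[
\sqrt{r_*}=\sqrt{r_0}+(\sqrt2-1)\Sigma_+-(1-2^{-1/2})\Sigma_-,
\]
whence $\sqrt{r_*}+\Sigma_-+\Sigma_+\le4\sqrt{r_0}+5\Sigma_+$. Multiplying by $C\sqrt{\gamma/\delta}$ gives the asserted bound for the evaluations up to the end of the chosen round. That round was arbitrary.
\end{proof}

By Lemma~\ref{lem:null}, the constant function $\rho=\delta/(4\ell)$ is always admissible, with $\rho=\infty$ if $\ell=0$. Every attempt therefore uses at most
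\begin{equation}\label{attempt}
C\left(1+\frac{\sqrt{\gamma u_0(\bar x)}}\delta+\frac{\sqrt{\gamma\ell}\,u_0(\bar x)}{\delta^2}\right)
\end{equation}
evaluations.

\begin{theorem}\label{thm:global}
Suppose that Assumption~\ref{ass} holds, and let $\bar L=\max\{L_0,L\}$. In Algorithm~\ref{alg:main}, $\gamma\le\bar L$ throughout, and $\gamma$ is increased at most $\log_2(\bar L/L_0)$ times. The algorithm either stops at a Pareto critical point or generates an infinite sequence $\{x^j\}\subset\Omega_0$ whose accumulation points are all Pareto critical.
\end{theorem}
\begin{proof}
After an interruption, the new estimate lies in $(2\gamma,L]$. A null round with $r=r_0$ requires $4\ell r_0>\delta$ by Lemma~\ref{lem:null}, that is, $2\gamma<\ell\le L$. So each increase at least doubles $\gamma$ and leaves it at most $L$. This proves the first two assertions. Every attempt is finite by \eqref{attempt}, so each $x^j$ is found after finitely many evaluations unless the algorithm has stopped. The rest follows from \eqref{mono} and the continuity of $v$.
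\end{proof}

For $0<\varepsilon<\|v(x^0)\|$, let $K(\varepsilon)$ be the total number of evaluations made until an iterate with $\|v(x^j)\|\le\varepsilon$ is produced. By \eqref{mono}, this iterate and all later ones satisfy \eqref{goal}.

\begin{lemma}\label{lem:sum}
Suppose that Assumption~\ref{ass} holds. Let $b(\delta)$ be a finite sum of terms $c\delta^{-a}$ with $c\ge0$ and $a\in[\frac12,2]$. If every attempt uses at most $C(1+\sqrt\gamma\,b(\delta))$ evaluations, then
\[
K(\varepsilon)\le C\left(\log_2\frac{\bar L}{L_0}+\sqrt{\frac{\|v(x^0)\|}\varepsilon}+\sqrt{\bar L}\,b(\varepsilon)\right).
\]
\end{lemma}
\begin{proof}
The attempts counted in $K(\varepsilon)$ have $\delta>\varepsilon/2$ and $\gamma\le\bar L$. From one attempt to the next, either $\gamma$ is at least doubled with $\delta$ unchanged, or $\delta$ is at least halved with $\gamma$ unchanged. Hence there are at most $1+\log_2(\bar L/L_0)+\log_2(\|v(x^0)\|/\varepsilon)$ of them. Moreover, $\sqrt\gamma\,b(\delta)$ grows by a factor of at least $\sqrt2$ each time, so its sum is at most $4\sqrt{\bar L}\,b(\varepsilon/2)\le16\sqrt{\bar L}\,b(\varepsilon)$. Finally, $1+\log_2t\le C\sqrt t$ for $t\ge1$.
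\end{proof}

\subsection{The non-convex case}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $0<\varepsilon<\|v(x^0)\|$. Algorithm~\ref{alg:main} satisfies the following bounds, with an absolute constant $C$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Without further assumptions,
\[
K(\varepsilon)\le C\left(\frac{\sqrt{\bar L\ell}\,U}{\varepsilon^2}+\frac{\sqrt{\bar LU}}\varepsilon+\log_2\frac{\bar L}{L_0}\right).
\]
\item If $G<\infty$, then for every $\nu\in[0,2]$ and $H>0$ such that $f$ is $(\nu,H)$-regular,
\[
K(\varepsilon)\le C\left(\frac{U\bar L^{1/2}H^{\frac1{2+2\nu}}}{\varepsilon^{\frac{4+3\nu}{2+2\nu}}}+\frac{\kappa^{1/6}(\bar LU)^{5/6}}{\varepsilon^{5/3}}+\frac{(\kappa\bar LGU)^{1/2}}{\varepsilon^{3/2}}+\log_2\frac{\bar L}{L_0}\right).
\]
\end{enumerate}
In case \textup{(b)}, the latest iterate after $T$ evaluations thus has $\|v(x^j)\|=O\bigl(T^{-(2+2\nu)/(4+3\nu)}\bigr)$. This is $O(T^{-4/7})$ for Lipschitz Hessians and $O(T^{-3/5})$ for Lipschitz third derivatives.
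\end{theorem}
\begin{proof}
By Lemma~\ref{lem:merit}(a),
\begin{equation}\label{absorb}
1<\sqrt{\|v(x^0)\|/\varepsilon}\le\|v(x^0)\|/\varepsilon\le\sqrt{2\bar LU}/\varepsilon.
\end{equation}
By \eqref{attempt} and $u_0(\bar x)\le U$, Lemma~\ref{lem:sum} applies with $b(\delta)=\sqrt U\delta^{-1}+\sqrt\ell\,U\delta^{-2}$. Together with \eqref{absorb}, this proves (a).

For (b), take
\[
\rho(s)=\min\left\{\Bigl(\frac\delta{400H}\Bigr)^{\frac1{1+\nu}},\ \Bigl(\frac{\delta s}{2^{16}\kappa L^2}\Bigr)^{1/3},\ \frac s{64\kappa G}\right\}.
\]
This function is nondecreasing, positive for $s>0$, and satisfies $\rho(2s)\le2\rho(s)$. Since $\mu=S/(2\kappa)$, the inequality $r\le\rho(S)$ is exactly \eqref{safe}. So Lemma~\ref{lem:count} applies. Bounding $\rho^{-1/2}$ by the sum of the three corresponding terms gives
\[
\int_0^{2U}\frac{ds}{\sqrt{\rho(s)}}\le C\left(U\Bigl(\frac H\delta\Bigr)^{\frac1{2+2\nu}}+\Bigl(\frac{\kappa L^2}\delta\Bigr)^{1/6}U^{5/6}+(\kappa GU)^{1/2}\right).
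\]
We may therefore use Lemma~\ref{lem:sum} with
\[
b(\delta)=UH^{\frac1{2+2\nu}}\delta^{-\frac{4+3\nu}{2+2\nu}}+\kappa^{1/6}L^{1/3}U^{5/6}\delta^{-5/3}+(\kappa GU)^{1/2}\delta^{-3/2}+U^{1/2}\delta^{-1}.
\]
By \eqref{absorb}, both $\sqrt{\|v(x^0)\|/\varepsilon}$ and $\sqrt{\bar LU}/\varepsilon$ are at most $C(\bar LU/\varepsilon^2)^{5/6}$. This proves (b). The rate in $T$ follows from \eqref{mono} and $(4+3\nu)/(2+2\nu)\ge5/3$.
\end{proof}

\begin{remark}[Optimality]
Let $f_1=\cdots=f_m=h$. Then $\|v\|=\|\nabla h\|$, $U=h(x^0)-\inf h$, and $G\le\sqrt{2LU}$ by Lemma~\ref{lem:merit}(a). Scalar lower bounds thus apply for every $m$.

These bounds are as follows. Fix $q\in\{1,2,3\}$, a bound $U$ on the initial gap, and Lipschitz constants $A_1=L,A_2,\ldots,A_q$ for the first $q$ derivatives. For all small $\varepsilon$, every deterministic first-order method needs at least
\[
c\,UL^{1/2}A_q^{1/(2q)}\varepsilon^{-(3q+1)/(2q)}
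\]
evaluations to reach $\|\nabla h\|\le\varepsilon$ on some such $h$ in a sufficiently high dimension, where $c>0$ is absolute. This is due to \citet{carmon2020} for $q=1$ and to \citet{zhou2026} for $q=2,3$. For $q=2$ it extends to randomized methods \citep{zhang2026}.

With $\nu=q-1$ and $H=A_q$, the exponents in Theorem~\ref{thm:main}(b) are therefore optimal for $\nu\in\{0,1,2\}$. If $L_0\le L$, the bound is even optimal up to an absolute constant as $\varepsilon\to0$ for $\nu\in\{0,1\}$, and for $\nu=2$ whenever $HU\ge\kappa L^2$.
\end{remark}

\begin{remark}[Comparison with AC-SDM and AC-NGDM]\label{rem:slow}
\citet{jiang2026} measures criticality by the length of the step. For both of those methods, with parameter $\alpha>1$, this length lies between $\|v\|/(\alpha\bar L)$ and $\|v\|/(\alpha L_0)$. The rates are thus directly comparable.

Neither method satisfies Theorem~\ref{thm:main}(b) for any $\nu>0$. Fix a convex $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. For $\varepsilon<1/2$, let every objective equal $\chi(t-1/\varepsilon)-2\varepsilon t$, and let $x^0=0$. Then $U\le3$, $G\le1$, and each derivative of order at least two is bounded independently of $\varepsilon$. On $[0,1/\varepsilon]$ we have $\|v\|=2\varepsilon$, and both methods take steps of length $2\varepsilon/(\alpha L_0)$. They need at least $\alpha L_0/(2\varepsilon^2)$ iterations to leave this interval.
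\end{remark}

\subsection{The convex case}

Under convexity, the remaining merit value shrinks together with the tolerance.

\begin{theorem}\label{thm:convex}
Let all $f_i$ be convex, and let $\Omega_0$ have diameter at most $\Theta\in(0,\infty)$. There is an absolute constant $C_0$ such that, for $0<\varepsilon<\|v(x^0)\|$,
\[
K(\varepsilon)\le C_0\Bigl(\sqrt{\bar L\Theta/\varepsilon}+\log_2(\bar L/L_0)\Bigr).
\]
For $T\ge\max\{1,2C_0\log_2(\bar L/L_0)\}$, the latest iterate $x^j$ after $T$ evaluations satisfies
\[
\|v(x^j)\|\le\frac{4C_0^2\bar L\Theta}{T^2},\qquad u_0(x^j)\le\frac{4C_0^2\bar L\Theta^2}{T^2}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:merit}(b), Assumption~\ref{ass} holds and $u_0(\bar x)\le2\Theta\delta$ in every attempt. With $\ell=0$, the bound \eqref{attempt} becomes $C(1+\sqrt{\gamma\Theta/\delta})$. The two parts of Lemma~\ref{lem:merit} also give $\|v(x^0)\|\le2L\Theta$. Lemma~\ref{lem:sum} with $b(\delta)=\sqrt{\Theta/\delta}$ now proves the first assertion.

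Put $\varepsilon=4C_0^2\bar L\Theta/T^2$. Either $\varepsilon\ge\|v(x^0)\|$, or $K(\varepsilon)\le T/2+T/2=T$. In both cases \eqref{mono} gives $\|v(x^j)\|\le\varepsilon$. The bound on $u_0(x^j)$ follows from Lemma~\ref{lem:merit}(b).
\end{proof}

\section{Conclusion}

We have shown that a Pareto critical point that is no worse than the initial point in any objective can be approximated at the optimal single-objective rates $T^{-1/2}$, $T^{-4/7}$ and $T^{-3/5}$. One auto-conditioned method attains all three without knowing the smoothness class, and it attains $T^{-2}$ on convex problems.

We do not know whether the two terms in Theorem~\ref{thm:main}(b) that contain $\kappa$ are necessary. Our results concern the number of evaluations, and we report no numerical experiments. The constants have not been optimized, and the final witness test requires the data of one epoch to be stored. An efficient implementation, possibly with a separate curvature estimate for each objective as in AC-NGDM, is left for future work.

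\end{document}
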